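\documentclass[10pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{o_{\mathbb{P}}(1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\title{Optimal Convex Regularization of Concentrated Sources:\\ Exact Gaussian Measurement Rates and Adversarial Critics}
\author{Claude}
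\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recent work defines the optimal regularizer of a data source through a likelihood or a critic loss. We ask which convex regularizer is optimal for reconstruction itself. We answer this for Gaussian measurements, Gaussian noise and least-squares data fidelity, when the number of measurements is proportional to the dimension and the dimension grows. The source is only assumed to be concentrated, meaning that its Lipschitz functions have vanishing variance. For every accuracy and noise level, we determine the smallest sampling ratio attainable by any convex regularizer under any tuning. It is given by a convex denoising problem with a constraint on the degrees of freedom. It is approached by least squares over a convex body, with an error bound that grows linearly under Wasserstein shifts of the source. The threshold for vanishing error from noiseless data is an explicit function of the value of the convex adversarial critic trained against small Gaussian noise, and that critic attains the threshold. For i.i.d.\ coordinates and positive noise, we show that the lower bound of Celentano and Montanari is attained at every sampling ratio. We also show that its direct extension to dependent coordinates is not always attained.
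\end{abstract}

\section{Introduction}

An underdetermined inverse problem can be solved only with prior information, and the usual way to supply it is a convex penalty. For a given penalty, the number of Gaussian measurements needed for recovery is known precisely \cite{CRPW,ALMT}. Much less is known about the design problem, in which the data source is given and the penalty is ours to choose.

Leong, O'Reilly, Soh and Chandrasekaran \cite{LOSC} call a gauge $\|\cdot\|_K$ optimal for a source $P$ if it minimizes $\E_P\|X\|_K$ among star bodies of unit volume. Leong, O'Reilly and Soh \cite{LOS} add distributional robustness, study critic-based variants, and consider the convex version
\begin{equation}\label{eq:volume}
\min_{K\ \mathrm{convex}}\ \E_P\|X\|_K\qquad\text{s.t.}\qquad \vol(K)=1 .
\end{equation}
They ask for the precise form of optimal convex regularizers and for a theory of their robustness. These criteria stand in for performance in an inverse problem, but they involve no measurements. This paper studies the underlying question.
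\begin{center}
\textit{Which convex regularizer reconstructs a given source from the fewest measurements,\\ how many does it need, and does it still work when the source is perturbed?}
\end{center}

\subsection{Judging a Regularizer by Its Reconstructions}\label{sec:setting}

For each $d$ let $X\sim P_d$ be a random vector in $\R^d$ with finite second moment. Signals are scaled so that Euclidean errors of order one are meaningful. We observe
\[
y=AX+\xi\in\R^m,\qquad A_{ij}\sim\mathcal N(0,1/d),\qquad \xi_i\sim\mathcal N(0,s^2/d),
\]
where $X$ and all entries of $A$ and $\xi$ are independent. The noise level $s\ge0$ is fixed, and $m/d\to\alpha\in(0,\infty)$ as $d\to\infty$.

A \emph{convex regularizer} is a proper, lower semicontinuous, convex function $F:\R^d\to\R\cup\{+\infty\}$. It may depend on $P_d$, $m$ and $s$, but not on the realizations of $A$, $X$ or $\xi$. It can be used in any of the programs
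\begin{equation}\label{eq:programs}
\min_z\ \|Az-y\|^2+\lambda F(z),\qquad \min_{\|Az-y\|\le\rho}F(z),\qquad \min_{F(z)\le q}\|Az-y\|,
\end{equation}
with $\lambda>0$, $\rho\ge0$, $q\in\R$ and $z$ in the domain of $F$. We define
\[
\err(F):=\inf_S\ \sup_{z\in S}\|z-X\|,
\]
where $S$ ranges over the nonempty solution sets of \eqref{eq:programs}. Thus an oracle that sees $X$ chooses the program and its parameter. Ties are broken unfavorably, since otherwise $F=0$ would be perfect for noiseless data.

\begin{definition}
The source $(P_d)$ is \emph{concentrated} if $v_d:=\sup\{\Var g(X): g\text{ is $1$-Lipschitz}\}\to0$.
\end{definition}

This condition requires no independence, symmetry or density. It holds for a generative model $X=G_d(W)$ with standard Gaussian input if the Lipschitz constant of $G_d$ tends to zero. For a generator whose outputs have norm of order $\sqrt d$ before scaling, this means a Lipschitz constant $o(\sqrt d)$. It also holds whenever the Poincar\'e constant of $P_d$ tends to zero, and for sources with i.i.d.\ blocks (Proposition \ref{prop:tensor}).

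\subsection{Our Contributions}

All results concern the model of Section \ref{sec:setting} with a concentrated source. In Section \ref{sec:rate} we find the smallest sampling ratio $\alpha_*(P_d;e,s)$ at which a convex regularizer can reach a prescribed error $e>0$ (Theorem \ref{thm:main}). Below this ratio every convex regularizer fails, even with oracle tuning. Above it, least squares over a suitable convex body succeeds, and it is stable under shifts of the source.

In Section \ref{sec:critic} we consider the value of the convex adversarial critic,
\begin{equation}\label{eq:critic}
\Gamma_\sigma(P):=\sup\big\{\E g(X+\sigma Z)-\E g(X):\ g\text{ convex and $1$-Lipschitz}\big\},\qquad Z\sim\mathcal N(0,I_d/d).
\end{equation}
Provided the inner limits exist, we prove that the threshold for vanishing error from noiseless data is
\begin{equation}\label{eq:threshold}
\alpha_c=1-\lim_{\sigma\downarrow0}\ \lim_{d\to\infty}\big(\Gamma_\sigma(P_d)/\sigma\big)^2 ,
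\end{equation}
and that near-maximizers of \eqref{eq:critic} attain it. No convex regularizer has a better threshold than the one learned by separating clean data from slightly noisy data.

Section \ref{sec:blocks} treats sources with independent blocks. We obtain an explicit optimal error for i.i.d.\ coordinates and $s>0$. We show by example that the degrees-of-freedom constraint in our formula cannot be dropped, and that the solution of \eqref{eq:volume} need not have the best threshold for exact recovery.

\subsection{Related Work}

\paragraph{Limits of convex penalties.}
The closest work is that of Celentano and Montanari \cite{CM}, who study i.i.d.\ priors. They bound the error from below, in terms of the best convex denoiser, for penalties that satisfy a bounded width condition. That condition is automatic when $\alpha>1$, and under it their bound allows arbitrary tie-breaking. They prove tightness under additional conditions and expect it in general. Hu and Lu \cite{HL} optimize over SLOPE penalties, and arrive at a scalar denoising problem with a constraint on the mean derivative. Our formula has the same shape, and we prove it for all convex regularizers and all concentrated sources. Tan, Yang and Rush \cite{TYR} study the gap between convex penalties and Bayes message passing for scalar priors and rotationally invariant designs.

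For a fixed regularizer, the link between denoising and compressed sensing is developed in \cite{DJM,OH}. Our probabilistic tool is Gordon's comparison theorem and its convex converse \cite{Gordon,Stojnic,TOH}. Without the convexity requirement, posterior sampling is optimal for bounded priors up to a logarithmic factor \cite{JKDP}.

\paragraph{Optimal regularization.}
Metya, Leong and Soh \cite{MLS} give optimality conditions and gradient flows for \eqref{eq:volume}. Traonmilin, Gribonval and Vaiter \cite{TGV} compare convex regularizers for low-dimensional model sets. Adversarial regularizers were introduced by Lunz, \"Oktem and Sch\"onlieb \cite{Lunz}, and their convex version by Mukherjee et al.\ \cite{ACR}. The quantity \eqref{eq:critic} is also the dual form of a weak transport cost \cite{GRST}. To our knowledge, it has not previously been identified with an optimal sampling threshold.

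\section{Preliminaries}\label{sec:prelims}

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\Pi_C$ for the projection onto a nonempty closed convex set $C$. A \emph{convex body} is a compact convex set with nonempty interior. The symbol $\op$ denotes a quantity that tends to zero in probability, and \emph{with high probability} means outside an event whose probability tends to zero. Throughout, the source is concentrated, $Z\sim\mathcal N(0,I_d/d)$ is independent of $X$, and
\[
N(r):=\sqrt{r^2+s^2}.
\]

A \emph{proximal map} has the form $\prox_f(v)=\arg\min_z\frac12\|z-v\|^2+f(z)$ for a convex regularizer $f$. By Moreau's theorem \cite{Moreau}, the proximal maps are exactly the $1$-Lipschitz gradients of convex functions. This class contains all projections. It is closed under averaging, adding a constant vector, and multiplying by a number in $[0,1]$.

\begin{lemma}\label{lem:conc}
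If $\varphi_d(x,z)$ is Lipschitz with a constant independent of $d$, then $\Var\varphi_d(X,Z)\to0$. In particular, fix $\tau>0$, let $\eta_d$ be proximal maps, and suppose that $h:=\eta_d(X+\tau Z)-X$ has bounded second moment. Then
\[
\|h\|=(\E\|h\|^2)^{1/2}+\op,\qquad \ip Zh=\E\ip Zh+\op .
\]
\end{lemma}

\begin{proof}
If $\ell$ is the Lipschitz constant, tensorization of the variance and the Gaussian Poincar\'e inequality give $\Var\varphi_d\le\ell^2(v_d+1/d)$. Apply this to $\|h\|$, $\|Z\|$ and $\|\tau Z-h\|$. Their second moments are bounded, so their squares concentrate around their means. Finally, $2\tau\ip Zh=\|h\|^2+\tau^2\|Z\|^2-\|\tau Z-h\|^2$.
\end{proof}

\begin{theorem}[Gaussian min--max theorem \cite{Gordon,TOH}]\label{thm:cgmt}
Let $G\in\R^{k\times n}$, $g\in\R^k$ and $g'\in\R^n$ have independent standard normal entries. For nonempty compact sets $S\subset\R^n$ and $S'\subset\R^k$, put
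\[
\Phi=\min_{w\in S}\max_{u\in S'}\ip u{Gw},\qquad \phi=\min_{w\in S}\max_{u\in S'}\ \|w\|\ip gu+\|u\|\ip{g'}w .
\]
Then $\PP(\Phi<t)\le2\PP(\phi\le t)$ for all $t$. If $S$ and $S'$ are convex, then also $\PP(\Phi>t)\le2\PP(\phi\ge t)$.
\end{theorem}

We use this to compare the residual $\|A(X+h)-y\|=\|Ah-\xi\|$ with the convex function
\[
J(h):=\sqrt\alpha\,N(\|h\|)-\ip Zh .
\]
Write $\res(T):=\min_{h\in T}\|Ah-\xi\|$. A minimum over the empty set is $+\infty$.

\begin{lemma}\label{lem:compare}
Let $T=T_d(X)$ be compact, measurable in $X$, and contained in $B(0,R)$ for a fixed $R$. Let $t_d$ be deterministic.
\begin{enumerate}
\item If $\min_TJ\ge t_d-\op$, then $\res(T)\ge t_d-\op$.
\item If $T$ is convex and $\min_TJ\le t_d+\op$, then $\res(T)\le\max\{t_d,0\}+\op$.
\item If $T$ is convex and $\min_TJ\le-c+\op$ for a fixed $c>0$, then with high probability every convex set whose closure contains $X+T$ contains two distinct solutions of $Az=y$.
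\end{enumerate}
\end{lemma}

\begin{proof}
Write $\xi=sa$ with $a\sim\mathcal N(0,I_m/d)$. Put $G=\sqrt d\,[A\ \ a]$ and $S=T\times\{-s\}$, and let $S'$ be the unit ball. Then $\Phi/\sqrt d=\res(T)$. Identify $Z$ with the first $d$ coordinates of $-g'/\sqrt d$. Since $\|g\|/\sqrt d\to\sqrt\alpha$ and $T$ is bounded, $\phi/\sqrt d=\max\{\min_TJ,0\}+\op$. The first two claims follow by applying Theorem \ref{thm:cgmt} conditionally on $X$ and integrating.

For the third, let $\tilde G$ be $G$ with one more independent row. Apply the first inequality of Theorem \ref{thm:cgmt} to $\tilde G^{\mathsf T}$, minimizing over the unit sphere of $\R^{m+1}$ and maximizing over $S$. Now $g\in\R^{d+1}$ and $g'\in\R^{m+1}$, and $\phi\ge\max_{w\in S}(\ip gw-\|w\|\|g'\|)$. Identifying $Z$ with the first $d$ coordinates of $g/\sqrt d$, we get $\phi/\sqrt d\ge-\min_TJ-\op\ge c-\op$. So with high probability the support function of the compact convex set $\tilde GS$ is positive on the sphere, and $0$ is an interior point of $\tilde GS$.

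Let $C$ be convex with $X+T\subset\overline C$. A convex set and its closure have the same interior, so $0$ is interior to $\tilde G((C-X)\times\{-s\})$. This image therefore contains $(0,\dots,0,t)$ for two values of $t$. Their preimages give two distinct points of $C$ with $Az=y$.
\end{proof}

\section{The Exact Rate of Convex Regularization}\label{sec:rate}

\subsection{A Denoising Formulation}

\begin{definition}
Fix $e>0$ and $s\ge0$. A number $\tau>0$ is \emph{admissible} for $(P_d;e,s)$ if some proximal map $\eta$ satisfies
\begin{equation}\label{eq:admissible}
\E\|\eta(X+\tau Z)-X\|^2\le e^2\qquad\text{and}\qquad \E\ip{\tau Z}{\eta(X+\tau Z)}\le e^2+s^2 .
\end{equation}
The \emph{convex rate} of the source is
\[
\alpha_*(P_d;e,s):=\inf\Big\{\frac{e^2+s^2}{\tau^2}:\ \tau\text{ is admissible}\Big\}.
\]
\end{definition}

For fixed $\tau$, \eqref{eq:admissible} is a convex feasibility problem in $\eta$, with one quadratic and one linear constraint. It involves no measurement matrix. Our main result is the following.

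\begin{theorem}\label{thm:main}
Let $(P_d)$ be concentrated, let $e>0$ and $s\ge0$, and let $m/d\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item If $\alpha<\liminf_d\alpha_*(P_d;e,s)$, then every sequence of convex regularizers has $\err(F_d)\ge e-\op$.
\item If $\limsup_d\alpha_*(P_d;e,s)<\alpha_0<\alpha$, then there are convex bodies $K_d$, with $\E X$ in their interiors, such that all minimizers of $\|Az-y\|$ over $K_d$ lie within $e+\op$ of $X$.

Moreover, fix $\nu\ge0$. If $y$ is perturbed by any vector of norm at most $\nu$, which may depend on $(A,X,\xi)$, then all minimizers lie within $e+2\nu/\kappa+\op$ of $X$, where $\kappa:=(\sqrt\alpha-\sqrt{\alpha_0})\,e/N(e)$.
\end{enumerate}
\end{theorem}

For a centered source, the constraint $z\in K_d$ reads $\|z\|_{K_d}\le1$. So nothing is lost by restricting to gauges of convex bodies, as in \cite{LOS}.

The two constraints have a simple reading. An estimator with error $e$ behaves like a denoiser at the effective noise level $\tau^2=(e^2+s^2)/\alpha$, and the first constraint asks that this denoiser have error $e$ again. By Stein's identity, the second constraint then says $\E\operatorname{div}\eta\le\alpha d$. The denoiser may not use more degrees of freedom than there are measurements.

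\begin{remark}
Concentration cannot simply be omitted. For $P_d=\frac12\delta_0+\frac12\mathcal N(0,I_d/d)$ and $e^2=1/2$, the map $\eta=0$ gives $\alpha_*=0$. On the Gaussian component, however, every estimator has squared error at least $1-\alpha-\op$.
\end{remark}

\subsection{Constructing the Convex Body}

We need two lemmas. The first shows that the admissible numbers form an interval.

\begin{lemma}\label{lem:monotone}
If $\tau$ is admissible and $0<\tau'<\tau$, then $\tau'$ is admissible.
\end{lemma}

\begin{proof}
Write $\tau Z=\tau'Z_1+\tau''Z_2$, where $Z_1,Z_2$ are independent copies of $Z$, and put $\eta'(v)=\E\eta(v+\tau''Z_2)$. This map is proximal, and Jensen's inequality gives the first constraint. Since $\E[\tau'Z_1\mid Z]=(\tau'/\tau)^2\tau Z$, the left side of the second constraint is multiplied by $(\tau'/\tau)^2$.
\end{proof}

The second lemma shows that, on a concentrated source, a proximal map acts like a single projection. We use the fact that for nested closed convex sets $C$ and $C'$,
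\begin{equation}\label{eq:nested}
\|\Pi_Cv-\Pi_{C'}v\|^2\le\big|\dist(v,C)^2-\dist(v,C')^2\big| .
\end{equation}
This follows from the variational inequality for the projection onto the larger set.

\begin{lemma}\label{lem:projection}
Fix $\tau>0$ and put $Y=X+\tau Z$. Let $\eta_d$ be proximal maps with $\E\|\eta_d(Y)-X\|^2$ bounded. Then there are convex bodies $K_d$, with $\E\eta_d(Y)$ in their interiors, such that $\|\Pi_{K_d}Y-\eta_d(Y)\|=\op$.
\end{lemma}

\begin{proof}
Write $\eta=\eta_d=\prox_f$. For every $v$, the point $\eta(v)$ is the projection of $v$ onto $\{f\le f(\eta(v))\}$. Let $q$ be a median of $f(\eta(Y))$ and put $C=\{f\le q\}$. The Lipschitz function $\dist(Y,C)-\|Y-\eta(Y)\|$ is nonpositive when $f(\eta(Y))\le q$ and nonnegative when $f(\eta(Y))\ge q$. It has median zero, so it is $\op$ by Lemma \ref{lem:conc}. Since $\|Y-\eta(Y)\|$ is bounded in probability, \eqref{eq:nested} gives $\|\Pi_CY-\eta(Y)\|=\op$.

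The Lipschitz function $\dist(\eta(Y),C)$ also has median zero, so its mean $t_d$ tends to zero. By Jensen's inequality, $\E\eta(Y)$ is interior to $C':=C+B(0,t_d+1/d)$. The projections onto $C$ and $C'$ differ by at most $t_d+1/d$. Let $K_d$ be the intersection of $C'$ with a ball around $\E\eta(Y)$ that is large enough to contain $\Pi_{C'}Y$ with probability at least $1-1/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}, part 2]
Translate so that $\E X=0$. If $\E\|X\|^2\le e^2$, then $\|X\|\le e+\op$ and $K_d=B(0,1/d)$ suffices. So assume $\E\|X\|^2>e^2$.

Put $\tau=N(e)/\sqrt{\alpha_0}$ and $Y=X+\tau Z$. By Lemma \ref{lem:monotone}, for large $d$ some $\eta$ satisfies \eqref{eq:admissible}. Subtracting $\E\eta(Y)$ from $\eta$ preserves both constraints. Multiplying by a suitable number in $[0,1]$ then makes the first constraint an equality and preserves the second. Let $K=K_d$ be given by Lemma \ref{lem:projection}, and put $h_0=\Pi_KY-X$. By Lemma \ref{lem:conc},
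\[
\|h_0\|=e+\op,\qquad \ip Z{h_0}=b+\op,\qquad b:=\E\ip Z{\eta(Y)}\le N(e)^2/\tau=\sqrt{\alpha_0}\,N(e).
\]
Hence $J(h_0)=j+\op$, where $j:=\sqrt\alpha N(e)-b>0$.

Fix $\delta>2\nu/\kappa$. The convex set $T_0=(K-X)\cap B(0,e+\delta/2)$ contains $h_0$ with high probability. So Lemma \ref{lem:compare} gives $\res(T_0)\le j+\op$.

Let $T_1$ be the set of $h\in K-X$ with $\|h\|=e+\delta$. For such $h$, the variational inequality $\ip{\tau Z-h_0}{h-h_0}\le0$ gives
\[
\ip Zh\le\ip Z{h_0}+\frac{\|h_0\|(\|h\|-\|h_0\|)}\tau=b+\frac{\sqrt{\alpha_0}\,e\delta}{N(e)}+\op .
\]
By convexity, $N(e+\delta)\ge N(e)+e\delta/N(e)$. Therefore $\min_{T_1}J\ge j+\kappa\delta-\op$, and Lemma \ref{lem:compare} gives $\res(T_1)\ge j+\kappa\delta-\op$.

Perturbing $y$ changes every residual by at most $\nu$, and $\kappa\delta>2\nu$. So with high probability some point of $T_0$ has a smaller perturbed residual than every point of $T_1$. A segment from that point to a minimizer outside $B(0,e+\delta)$ would cross $T_1$, contradicting convexity of the residual. Let $\delta\downarrow2\nu/\kappa$.
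\end{proof}

\subsection{The Lower Bound for All Convex Regularizers}

A general regularizer has no useful scaling, and the oracle may pick a different level set for each realization. We use only the fact that the level sets are nested. This lets us divide them into a bounded number of groups and exclude each group at once. A set that violates the first constraint in \eqref{eq:admissible} fits the data better far from $X$ than near it, or else fits the data exactly in many ways. A set that violates only the second always has many exact fits.

\begin{proof}[Proof of Theorem \ref{thm:main}, part 1]
Take $e_1\in(0,e)$ so close to $e$ that $\alpha N(e)^2/N(e_1)^2<\liminf_d\alpha_*(P_d;e,s)$. It suffices to show that $\err(F_d)\ge e_1$ with high probability. Put
\[
\tau=N(e_1)/\sqrt\alpha,\qquad Y=X+\tau Z,\qquad \delta=e-e_1,\qquad L=e+\tau+1,
\]
\[
c=\min\Big\{\frac{\delta^2}{32\tau},\ \sqrt\alpha\,N(e)\Big(\frac{N(e)}{N(e_1)}-1\Big)\Big\}>0 .
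\]
By the choice of $e_1$, the number $\tau$ is not admissible for $(P_d;e,s)$ when $d$ is large.

\smallskip\noindent\emph{Step 1: reduction to a chain.}
Write $F=F_d$, and let $\mathcal C$ be the family of nonempty sets of the form
\[
C_{q,t}=\{F<q\}\cup\big(\{F\le q\}\cap B(0,t)\big).
\]
These sets are convex, deterministic, and totally ordered by inclusion. Suppose that a nonempty solution set $S$ of \eqref{eq:programs} lies in $B(X,e_1)$. Then $S$ is compact and convex, so it has a unique lexicographic minimizer $\hat x$ of $(\|Az-y\|,F(z),\|z\|)$. Let $C=C_{F(\hat x),\|\hat x\|}$. Any $z\in C$ with $\|Az-y\|\le\|A\hat x-y\|$ belongs to $S$ and is lexicographically no larger than $\hat x$, so $z=\hat x$.

Call $C\in\mathcal C$ \emph{successful} if $\|Az-y\|$ has a unique minimizer over $C$ and this minimizer lies in $B(X,e_1)$. We have shown that $\err(F)<e_1$ implies the existence of a successful set.

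\smallskip\noindent\emph{Step 2: finitely many groups.}
Put $u(C)=\E\dist(Y,C)$. Cover $[0,L]$ by a fixed number of closed subintervals of length at most $\delta^2/(16L)$, and group the members of $\mathcal C$ by the value of $u$. The sets with $u>L$ form one further group. For each nonempty group, let $C_+$ be the closure of its union. For each nonempty group with $u\le L$, let $C_-$ be the intersection of the closures of its members.

The infimum of the distance functions in a group is $\dist(\cdot,C_+)$. If $u\le L$, their supremum is finite. By the finite intersection property, $C_-$ is then nonempty and the supremum is $\dist(\cdot,C_-)$. The distance functions are $1$-Lipschitz and totally ordered, so the infimum and supremum are limits of monotone sequences. Hence $u(C_\pm)$ lie in the closed interval of the group.

For the last group, $u(C_+)\ge L$. Lemma \ref{lem:conc} gives $\dist(X,C_+)\ge L-\tau-\op=e+1-\op$, so with high probability it has no successful member. It remains to prove the same for each other group.

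\smallskip\noindent\emph{Step 3: a dichotomy.}
Fix a group and put
\[
h_0=\Pi_{C_-}Y-X,\qquad r=(\E\|h_0\|^2)^{1/2},\qquad b=\E\ip Z{h_0},\qquad j=\sqrt\alpha N(r)-b .
\]
We have $\|h_0\|\le\dist(Y,C_-)+\tau\|Z\|$. By Lemma \ref{lem:conc}, $r\le L+\tau+o(1)$, $\|h_0\|=r+\op$ and $J(h_0)=j+\op$. In particular, $T_-=(C_--X)\cap B(0,L+\tau+1)$ contains $h_0$ with high probability.

The map $\Pi_{C_-}$ violates \eqref{eq:admissible}. If $r\le e$, then $b>N(e)^2/\tau=\sqrt\alpha N(e)^2/N(e_1)$, which gives $j<-c$. Thus either $j\le-c$, or else $j>-c$ and $r>e$. We treat the two corresponding subsequences of $d$ separately.

If $j\le-c$, apply the third part of Lemma \ref{lem:compare} to $T_-$. With high probability every member of the group contains two solutions of $Az=y$, so none is successful.

\smallskip\noindent\emph{Step 4: the case $j>-c$ and $r>e$.}
Define
\[
\Psi(h)=\frac{N(\|h\|)^2}{2\tau}+\frac{\alpha\tau}2-\ip Zh .
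\]
Then $\Psi\ge J$, with equality when $\|h\|=e_1$. Also, $\Psi(h)$ differs from $\|h-\tau Z\|^2/(2\tau)$ by a term that does not depend on $h$.

Let $h\in T_+:=(C_+-X)\cap B(0,e_1)$. With high probability $\|h_0\|>e_1$, so the segment $[h,h_0]$ contains a point $h_1$ of norm $e_1$. We have $\|h_1-h_0\|\ge\delta-\op$. The midpoint of $h_0$ and $h_1$ lies in $C_+-X$, so the parallelogram law gives
\begin{align*}
\|h_1-\tau Z\|^2-\|h_0-\tau Z\|^2&\ge\tfrac12\|h_1-h_0\|^2-2\big(\dist(Y,C_-)^2-\dist(Y,C_+)^2\big)\\
&\ge\tfrac12\delta^2-4L\big(u(C_-)-u(C_+)\big)-\op\ \ge\ \tfrac14\delta^2-\op .
\end{align*}
The error terms do not depend on $h$. It follows that
\[
J(h_1)=\Psi(h_1)\ge\Psi(h_0)+\frac{\delta^2}{8\tau}-\op\ge J(h_0)+4c-\op .
\]
Since $J$ is convex and $J(h_1)>J(h_0)$, we get $J(h)\ge J(h_1)$. Lemma \ref{lem:compare} now yields
\[
\res(T_+)\ge j+4c-\op,\qquad \res(T_-)\le\max\{j,0\}+\op\le j+c+\op .
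\]
For every $C$ in the group, the infimum of the residual over $C$ is at most $\res(T_-)$, because $C_-\subset\overline C$. On $C\cap B(X,e_1)$ the residual is at least $\res(T_+)$. So with high probability no member is successful. A union bound over the groups completes the proof.
\end{proof}

\subsection{Robustness to Distributional Shifts}

The bodies in Theorem \ref{thm:main} need no further modification to tolerate a misspecified source.

\begin{corollary}\label{cor:robust}
In part 2 of Theorem \ref{thm:main}, suppose the signal $X'$ is instead drawn from a law $Q_d$ with Wasserstein distance $W_1(Q_d,P_d)\le\epsilon$. The laws $Q_d$ need not be concentrated. For every $\theta\in(0,1)$, with probability at least $1-\theta-o(1)$, least squares over the same body $K_d$ recovers $X'$ with error at most
\[
e+\Big(1+\frac{2\sqrt\alpha}\kappa\Big)\frac\epsilon\theta+o(1).
\]
\end{corollary}

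\begin{proof}
Couple $X'$ optimally with $X\sim P_d$, independently of $(A,\xi)$. With probability at least $1-\theta$ we have $\|X'-X\|\le\epsilon/\theta$. The data are perturbed by $A(X'-X)$, whose norm is $(\sqrt\alpha+\op)\|X'-X\|$. Apply Theorem \ref{thm:main} with $\nu\downarrow\sqrt\alpha\,\epsilon/\theta$.
\end{proof}

\section{Critic-Based Regularizers Attain the Recovery Threshold}\label{sec:critic}

We now take $s=0$ and ask when the error can be made to vanish. In this limit the denoising problem can be replaced by the critic problem \eqref{eq:critic}, which is linear in the regularizer.

\begin{theorem}\label{thm:critic}
Let $(P_d)$ be concentrated, let $s=0$, and fix $\sigma>0$. Suppose that $\Gamma_\sigma(P_d)/\sigma\to\gamma$.
\begin{enumerate}
\item Let $\alpha>1-\gamma^2$, and let $g_d$ be feasible for \eqref{eq:critic} and optimal up to $o(1)$. With high probability, every $z$ with $g_d(z)\le g_d(X)$ satisfies
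\begin{equation}\label{eq:stable}
\|z-X\|\le\max\Big\{\sigma\sqrt\alpha,\ \frac{3\sqrt\alpha}{\alpha-1+\gamma^2}\,\|A(z-X)\|\Big\}.
\end{equation}
In particular, minimizing $g_d$ subject to $Az=y$ recovers $X$ to within $\sigma\sqrt\alpha$.
\item If $\alpha<1-\gamma^2$, then every sequence of convex regularizers satisfies
\[
\err(F_d)\ge\sigma\sqrt\alpha\,\Big(1-\frac\gamma{\sqrt{1-\alpha}}\Big)-\op .
\]
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:critic}]
For part 1, Lemma \ref{lem:conc} gives $g_d(X+\sigma Z)-g_d(X)=\sigma\gamma+\op$. If $g_d(X+h)\le g_d(X)$, the Lipschitz bound gives $\|\sigma Z-h\|\ge\sigma\gamma-\op$. Squaring, we get
\[
2\sigma\ip Zh\le\|h\|^2+\sigma^2(1-\gamma^2)+\op ,
\]
uniformly in such $h$. Let $T$ be the set of these $h$ with norm $\sigma\sqrt\alpha$. Then $\min_TJ\ge\sigma(\alpha-1+\gamma^2)/2-\op$. By Lemma \ref{lem:compare}, with high probability $\|Ah\|\ge\sigma(\alpha-1+\gamma^2)/3$ on $T$. Any longer $h$ with $g_d(X+h)\le g_d(X)$ can be scaled down into $T$, because $g_d$ is convex. This proves \eqref{eq:stable}.

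For part 2, fix $e$ with $0<e<\sigma\sqrt\alpha(1-\gamma/\sqrt{1-\alpha})$. By Theorem \ref{thm:main}, it suffices to prove $\alpha<\liminf_d\alpha_*(P_d;e,0)$. Suppose not, and take $\alpha_0\in(\alpha,1)$. Along a subsequence, $\tau=e/\sqrt{\alpha_0}<\sigma$ is admissible. Put $Y=X+\tau Z$. Lemmas \ref{lem:conc} and \ref{lem:projection} give convex bodies $K$ such that $h_0=\Pi_KY-X$ has norm at most $\tau\sqrt{\alpha_0}+\op$.

Consider the critic $g=\dist(\cdot,K)$. With high probability $\|h_0\|<\tau\|Z\|$, and then the gradient of $g$ at $Y$ is the unit vector $n$ in the direction of $\tau Z-h_0$. We have $\ip nZ>0$, and the line spanned by $n$ passes within $\|h_0\|$ of $\tau Z$. Hence
\[
\ip nZ\ge\big(\|Z\|^2-\|h_0\|^2/\tau^2\big)^{1/2}\ge\sqrt{1-\alpha_0}-\op .
\]
By convexity, $g(X+\sigma Z)-g(Y)\ge(\sigma-\tau)\sqrt{1-\alpha_0}-\op$. The left side is bounded in absolute value by $\sigma\|Z\|$, so we may take expectations. Jensen's inequality gives $\E g(Y)\ge\E g(X)$. Therefore
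\[
\sigma\gamma\ge(\sigma-e/\sqrt{\alpha_0})\sqrt{1-\alpha_0}.
\]
Letting $\alpha_0\downarrow\alpha$ contradicts the choice of $e$.
\end{proof}

The function $\sigma\mapsto\Gamma_\sigma(P_d)$ is convex and $1$-Lipschitz, and it vanishes at $0$. So the limits $\gamma_\sigma=\lim_d\Gamma_\sigma(P_d)/\sigma$ exist for all $\sigma$ along a subsequence, and $\gamma_\sigma$ is nondecreasing in $\sigma$.

\begin{corollary}\label{cor:threshold}
Let $(P_d)$ be concentrated, let $s=0$, and suppose that the limits $\gamma_\sigma$ exist. Define $\alpha_c$ by \eqref{eq:threshold}. If $\alpha>\alpha_c$, then near-optimal critics trained at noise levels $\sigma_d\to0$ sufficiently slowly recover $X$ with error $\op$. If $\alpha<\alpha_c$, there is $e>0$ such that every sequence of convex regularizers has error at least $e$ with high probability.
\end{corollary}

\begin{proof}
If $\alpha>\alpha_c$, part 1 of Theorem \ref{thm:critic} applies for every $\sigma$, and we take a diagonal sequence. If $\alpha<\alpha_c$, part 2 applies for some $\sigma$.
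\end{proof}

Above the threshold, the stability constant in \eqref{eq:stable} is at most $3\sqrt\alpha/(\alpha-\alpha_c)$. It does not deteriorate as $\sigma\to0$.

\section{Sources with Independent Blocks}\label{sec:blocks}

Let $\mu$ be a law on $\R^k$ with finite second moment. For $d=kn$, let $P_d$ be the law of $d^{-1/2}(U_1,\dots,U_n)$, where the $U_i\sim\mu$ are independent. The convex rate can then be computed from a single block.

\begin{proposition}\label{prop:tensor}
The source $(P_d)$ is concentrated, and a number $\tau$ is admissible for $(P_d;e,s)$ if and only if it is admissible for $(P_k;e,s)$.
\end{proposition}

\begin{proof}
Write $U_i=q(W_i)$, with $W_i$ standard normal and $q$ square integrable. If $\tilde q$ is $\ell$-Lipschitz, the Gaussian Poincar\'e inequality gives $\sqrt{v_d}\le\ell/\sqrt d+\|q-\tilde q\|_{L^2}$. Lipschitz maps are dense in $L^2$, so $v_d\to0$.

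Rescale by $\sqrt d$, and write $V_i=U_i+\tau G_i$ with $G_i$ standard normal in $\R^k$. A proximal map on $\R^k$ can be applied to each block, which gives one implication. Conversely, given a proximal map $\eta=(\eta_1,\dots,\eta_n)$, put $\bar\eta(v)=\frac1n\sum_i\E[\eta_i(V)\mid V_i=v]$. With the other blocks fixed, $\eta_i$ is a $1$-Lipschitz gradient of a convex function of block $i$. So $\bar\eta$ is proximal. By independence and Jensen's inequality, passing to $\bar\eta$ does not increase the first quantity in \eqref{eq:admissible}, and it leaves the second unchanged.
\end{proof}

\subsection{Independent Coordinates}

Let $k=1$. For $\tau>0$, let $p$ and $\Phi_\tau$ be the density and distribution function of $V=U+\tau G$. Put $I=p\circ\Phi_\tau^{-1}$, with $I(0)=I(1)=0$, and let $\hat I$ be its least concave majorant on $[0,1]$. Define
\[
R(\tau):=\tau^2-\tau^4\int_0^1\hat I'(u)^2\,\mathrm du .
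\]
The integral is the antitonic information of Feng, Kao, Xu and Samworth \cite{FKXS}.

\begin{theorem}\label{thm:iid}
For i.i.d.\ coordinates with finite variance, $\tau$ is admissible if and only if $R(\tau)\le e^2$. Suppose that $s>0$, and put
\[
\tau_\alpha=\sup\{\tau:\ R(\tau)+s^2>\alpha\tau^2\},\qquad e_\alpha=(\alpha\tau_\alpha^2-s^2)^{1/2}.
\]
For every $\alpha>0$, all sequences of convex regularizers have $\err(F_d)\ge e_\alpha-\op$, and some sequence has $\err(F_d)\le e_\alpha+\op$.
\end{theorem}

The proof shows that $R(\tau)$ is the least risk of a proximal denoiser. Hence $e_\alpha^2$ is the lower bound of \cite[Theorem 1]{CM}, which is therefore attained at every sampling ratio when $s>0$.

\begin{proof}[Proof of Theorem \ref{thm:iid}]
Let $\psi_0=p'/p$, so that $\E[\tau G\mid V]=-\tau^2\psi_0(V)$. A scalar proximal map can be written as $\eta(v)=v+\tau^2\varphi(v)$ with $\varphi$ nonincreasing. With norms and inner products in $L^2(p)$,
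\begin{equation}\label{eq:scalar}
\E(\eta(V)-U)^2=\tau^2+\tau^4\big(\|\varphi-\psi_0\|^2-\|\psi_0\|^2\big),\qquad \E[\tau G\,\eta(V)]=\tau^2-\tau^4\ip{\psi_0}\varphi .
\end{equation}
We have $\psi_0=I'\circ\Phi_\tau$, and its projection onto the cone of nonincreasing functions is $\psi=\hat I'\circ\Phi_\tau$. This is the classical formula for isotonic regression; see \cite{FKXS}. Since $\ip{\psi_0}\psi=\|\psi\|^2$, the risk is always at least $R(\tau)$, and at $\varphi=\psi$ both quantities in \eqref{eq:scalar} equal $R(\tau)$.

We check that $v+\tau^2\psi(v)$ is nondecreasing, which makes it proximal. The function $\psi$ is continuous. It agrees with $\psi_0$ on the contact set $\{\hat I\circ\Phi_\tau=I\circ\Phi_\tau\}$ and is constant on each complementary interval. So if $v<v'$ and $\psi(v)>\psi(v')$, there are contact points $v\le a<b\le v'$ with $\psi(v)-\psi(v')=\psi_0(a)-\psi_0(b)$. This is at most $(b-a)/\tau^2$, because the posterior mean $v+\tau^2\psi_0(v)$ is nondecreasing. Together with Proposition \ref{prop:tensor}, this proves the first claim.

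Next, $R(\tau)/\tau^2$ is nonincreasing. Indeed, fix $f$ and put $a_t=(\prox_{tf}(U+tG)-U)/t$, so that $G-a_t\in\partial f(U+ta_t)$. Monotonicity of $\partial f$ gives $(a_t-a_{t'})(ta_t-t'a_{t'})\le0$. For $t<t'$ this forces $|a_{t'}|\le|a_t|$, and we take expectations and minimize over $f$. Since $s>0$, the ratio $(R(\tau)+s^2)/\tau^2$ is strictly decreasing.

If $\tau>\tau_\alpha$, we can therefore choose $e>0$ with $R(\tau)\le e^2<\alpha\tau^2-s^2$. Then $\alpha_*(P_d;e,s)<\alpha$, so error $e+\op$ is attainable. Let $\tau\downarrow\tau_\alpha$ and take a diagonal sequence. Conversely, if $0<e<e_\alpha$, then $\tau_e=N(e)/\sqrt\alpha$ is less than $\tau_\alpha$, so $R(\tau_e)>e^2$. For $\tau$ slightly below $\tau_e$ we still have $R(\tau)\ge(\tau/\tau_e)^2R(\tau_e)>e^2$. Lemma \ref{lem:monotone} gives $\alpha_*(P_d;e,s)>\alpha$, and Theorem \ref{thm:main} applies.
\end{proof}

\subsection{The Degrees-of-Freedom Constraint Is Necessary}

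For independent coordinates, the second constraint in \eqref{eq:admissible} is redundant. With dependence, the risk of the best convex denoiser can predict a rate that no convex regularizer attains.

\begin{proposition}\label{prop:gap}
There are a source with i.i.d.\ blocks, a number $e>0$, and a number $\tau_1>1$ with the following properties. Some proximal map satisfies the first constraint in \eqref{eq:admissible} at $\tau_1$, but $\alpha_*(P_d;e,0)\ge e^2>e^2/\tau_1^2$.
\end{proposition}

\begin{proof}
Let the block length be $2\ell$. With probability $1/2$ the block $U$ is zero. Otherwise its two halves are independent centered Gaussian vectors with covariances $3I_\ell$ and $8I_\ell$. Take $\tau=1$ and $V=U+G$. In the Gaussian case $V=(\rho_1W_1,\rho_2W_2)$, where $\rho=(2,3)$ and $W_1,W_2$ are standard normal. In the zero case the same holds with $\rho'=(1,1)$. The conditional mean of $G_i$ given $W$ is $a_iW_i$ or $a_i'W_i$ respectively, where $a=(\frac12,\frac13)$ and $a'=(1,1)$.

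Given a proximal map $\eta$, put $H(v)=v-\eta(v)$. Let $\beta_i$ and $\beta_i'$ be the means of $\ip{H_i(V)}{W_i}/\ell$ in the two cases. By Cauchy--Schwarz, the first quantity in \eqref{eq:admissible} is at least $r(\beta,\beta')$, and the second equals $c(\beta,\beta')$, where
\[
r=1-\tfrac12\big(\ip\beta a+\ip{\beta'}{a'}\big)+\tfrac14\big(\|\beta\|^2+\|\beta'\|^2\big),\qquad c=1-\tfrac14\big(\ip\beta a+\ip{\beta'}{a'}\big).
\]
The map $H$ is firmly nonexpansive: $\|H(v)-H(v')\|^2\le\ip{H(v)-H(v')}{v-v'}$. Using the same $W$ in both cases and taking expectations, we find that $D=\beta-\beta'$ lies in the disc
\[
\Omega=\{D\in\R^2:\ \|D\|^2\le\ip D{\rho-\rho'}\}.
\]

Under this constraint, $r$ has a unique minimizer. At the minimizer, $\beta+\beta'=a+a'$, and $D$ is the projection of $D_0=a-a'\notin\Omega$ onto $\Omega$. We have $D\ne0$, because $D_0$ is not parallel to $\rho-\rho'$. Numerically $D\approx(-0.075,0.041)$, so all entries of $\beta$ and $\beta'$ lie in $(0,1)$. Since $\Omega$ is strictly convex and contains $0$,
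\[
c-r=\tfrac18\ip{D_0-D}D>0
\]
at the minimizer. As $r$ is coercive, we can choose $e$ with $\min r<e^2<\min\max\{r,c\}$, both minima being taken under the constraint. Then $\tau=1$ is not admissible for $s=0$, whatever $\ell$ is. Lemma \ref{lem:monotone} and Proposition \ref{prop:tensor} give $\alpha_*(P_d;e,0)\ge e^2$.

It remains to construct the denoiser. At the minimizer of $r$, put $z=\rho-\beta$ and $z'=\rho'-\beta'$. These vectors have positive entries, and $\ip D{z-z'}\ge0$. With absolute values taken entrywise, the convex function
\[
f(t)=\max\big\{\ip\beta{|t|}-\ip D{z'},\ \ip{\beta'}{|t|}\big\},\qquad t\in\R^2,
\]
has $\beta\in\partial f(z)$ and $\beta'\in\partial f(z')$. Thus $\prox_f(\rho)=z$ and $\prox_f(\rho')=z'$. The proximal map of $v\mapsto\ell f(\|v_1\|/\sqrt\ell,\|v_2\|/\sqrt\ell)$ keeps the directions of the two halves and applies $\prox_f$ to their normalized lengths. These lengths converge to $\rho$ or $\rho'$ as $\ell\to\infty$, so the risk converges to $\min r<e^2$. Fix a large $\ell$. By continuity, the risk is still below $e^2$ at some $\tau_1>1$.
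\end{proof}

\subsection{Comparison with the Volume Criterion}

Our last example shows that \eqref{eq:volume} can select a regularizer that needs more measurements than necessary. Let $V$ be uniform on the boundary of $[-1,1]^d$. Obtain $U\in\{-1,0,1\}^d$ by rounding each coordinate independently to an adjacent integer, so that $\E[U\mid V]=V$. Apart from one coordinate, $U$ is i.i.d.\ with weights $(\frac14,\frac12,\frac14)$. So $X=U/\sqrt d$ is concentrated.

For a convex body $K$ of unit volume with $0$ in its interior, Jensen's inequality and polar integration give
\[
\E\|U\|_K\ge\E\|V\|_K\ge\big(\E\|V\|_K^{-d}\big)^{-1/d}=2 .
\]
Equality holds exactly for $K=[-\frac12,\frac12]^d$. Hence \eqref{eq:volume} selects the $\ell_\infty$ norm. Its descent cone at $X$ has statistical dimension $(3/4+\op)d$, so by \cite{ALMT} exact recovery fails for $\alpha<3/4$.

Now take the $\ell_1$ norm restricted to $d^{-1/2}[-1,1]^d$. For $G\sim\mathcal N(0,1)$ and any $t>0$, the subdifferential bound of \cite{ALMT} shows that its statistical dimension at $X$, divided by $d$, is at most
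\[
\E(G-t)_+^2+\tfrac12\E(t-G)_+^2+\op .
\]
At $t=1/4$ the deterministic part is less than $0.70$. So this regularizer recovers $X$ exactly with high probability for $\alpha\ge0.70$.

\section{Conclusion}

For concentrated sources and proportionally many Gaussian measurements, we determined the best tradeoff between sampling ratio and error that convex regularization with least-squares fidelity can achieve. It is approached by convex bodies that tolerate Wasserstein shifts. Its noiseless zero-error limit is attained by the convex adversarial critic. Several questions remain open.

\begin{itemize}
\item \textbf{Mixtures and ambiguity sets.} Corollary \ref{cor:robust} bounds the cost of a shift, but does not give the exact minimax error over a Wasserstein ball. In that problem, and for sources that do not concentrate, several level sets of the regularizer matter at once.
\item \textbf{Other measurement models.} Our results locate the number of measurements up to $o(d)$, and only for Gaussian matrices. Sublinear rates and structured operators require other arguments.
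\item \textbf{Computation.} Problems \eqref{eq:critic} and \eqref{eq:admissible} are convex but infinite-dimensional. We have not shown that they can be solved efficiently or from few samples.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{ALMT} D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Inf. Inference}, 2014.
\bibitem{CM} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 2022. arXiv:1903.10603.
\bibitem{CRPW} V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 2012.
\bibitem{DJM} D. L. Donoho, I. Johnstone and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inform. Theory}, 2013.
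\bibitem{FKXS} O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth. Optimal convex $M$-estimation via score matching. arXiv:2403.16688.
\bibitem{Gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, 1988.
\bibitem{GRST} N. Gozlan, C. Roberto, P.-M. Samson and P. Tetali. Kantorovich duality for general transport costs and applications. \emph{J. Funct. Anal.}, 2017.
\bibitem{HL} H. Hu and Y. M. Lu. SLOPE for sparse linear regression: asymptotics and optimal regularization. \emph{IEEE Trans. Inform. Theory}, 2022.
\bibitem{JKDP} A. Jalal, S. Karmalkar, A. G. Dimakis and E. Price. Instance-optimal compressed sensing via posterior sampling. \emph{ICML}, 2021.
\bibitem{LOS} O. Leong, E. O'Reilly and Y. S. Soh. Optimal regularization under uncertainty: distributional robustness and convexity constraints. arXiv:2510.03464.
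\bibitem{LOSC} O. Leong, E. O'Reilly, Y. S. Soh and V. Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597.
\bibitem{Lunz} S. Lunz, O. \"Oktem and C.-B. Sch\"onlieb. Adversarial regularizers in inverse problems. \emph{NeurIPS}, 2018.
\bibitem{MLS} N. Metya, O. Leong and Y. S. Soh. Gradient flows over convex bodies for learning optimal regularizers. arXiv:2611.16142.
\bibitem{Moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 1965.
\bibitem{ACR} S. Mukherjee, S. Dittmer, Z. Shumaylov, S. Lunz, O. \"Oktem and C.-B. Sch\"onlieb. Learned convex regularizers for inverse problems. arXiv:2008.02839.
\bibitem{OH} S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 2016.
\bibitem{Stojnic} M. Stojnic. A framework to characterize performance of LASSO algorithms. arXiv:1303.7291.
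\bibitem{TYR} B. Tan, A. Yang and C. Rush. Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.
\bibitem{TOH} C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: a precise analysis of the estimation error. \emph{COLT}, 2015.
\bibitem{TGV} Y. Traonmilin, R. Gribonval and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. \emph{Inf. Inference}, 2024.
\end{thebibliography}

\end{document}
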